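# A Short Proof of Exact Model Averaging with Discrete Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dash and Cooper (2004) proved that the Bayesian average of all discrete networks that respect a partial ordering and have in-degree at most $k$ is the joint distribution of one explicitly parameterized network. In this paper we give a shorter proof. We regard the parent set of a node as part of that node's unknown probability table. The tables are then independent *a priori* and all fit one fixed graph, so the single network follows from a one-line calculation that does not depend on the form of the local priors. The mean of the Dirichlet distribution supplies the explicit parameters. At no point do we calculate the marginal likelihood, posterior probability or prediction of an individual structure. We also recover the time bound, with a smaller space bound, and the linear-time construction for naïve Bayes models.

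**Keywords:** Bayesian networks, Bayesian model averaging, parameter independence, naïve Bayes classifiers

## 1. Introduction

A Bayesian network specifies a joint distribution through a directed acyclic graph and one conditional probability table per node. When a network is learned from a database $D$, both the graph and the tables are uncertain, and the Bayesian prediction $P(X=x\mid D)$ averages over both. This quantity is also what a classifier needs, since the class probabilities follow from it by conditioning on the features. The obstacle to calculating it is the number of graphs.

Dash and Cooper (2004, Theorem 3) removed this obstacle for the class $\mathcal L_k^\pi$ of graphs that respect a partial ordering $\pi$ and give each node at most $k$ parents. They showed that the average is itself a Bayesian network. Its graph is the union of the graphs in the class, and each of its tables is a weighted average of the usual estimates for the candidate parent sets. In this paper we prove that theorem, including the graph and the parameters, directly from its assumptions.

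Several lines of earlier work are close to ours. Buntine (1991) factored the posterior over structures for a fixed ordering and updated the factors record by record. His Section 5.4 already forms "smoothed" networks from weighted averages of tables, as summaries for a domain expert. Friedman and Koller (2000, 2003) reduced the sum over structures to one application of the distributive law, and Byrne and Dawid (2015) studied independence of parent sets as a property of distributions over graphs. Prediction through the ratio $P(D,x)/P(D)$ is standard; Eaton and Murphy (2007) use it for structure averaging. The calculation we rely on goes back to Spiegelhalter and Lauritzen (1990), who treated independent random tables on a *known* graph. Absorbing a choice of model into a mixture prior is familiar from variable selection (Mitchell and Beauchamp, 1988). We claim none of these ideas. Our observation is that the last two together make a separate argument about structures unnecessary.

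The contributions of this paper are: (1) a proof of the single-network theorem that uses one factorization, under the prior, and no formula for the score of a network, and (2) a proof of the complexity bound that needs only sorting, and that lowers the working space from $O(k\cdot N_D)$ to $O(k+N_D)$ for $N_D$ records.

Section 2 states the assumptions and outlines the existing proof. Section 3 contains the new proofs, and Section 4 compares the two approaches.

## 2. Previous Results

This section fixes the setting and recalls how the theorem has been derived before. No result from Section 2.2 is used in our proofs.

### 2.1 Assumptions and Notation

Let $X=\{X_0,\dots,X_N\}$ be the variables. For a configuration $x$ and a set $U\subseteq X$, let $x_U$ be the restriction of $x$ to $U$.

**Definition 1 (Table, Bayesian network)** *For $U\subseteq X\setminus\{X_i\}$, a table for $X_i$ given $U$ is a nonnegative function of $x$ that depends only on $(x_U,x_i)$ and sums to one over $x_i$. A Bayesian network $\langle S,\theta\rangle$ consists of a directed acyclic graph $S$ on $X$, with parent sets $Pa_i$, and a table $\theta_i$ for each $X_i$ given $Pa_i$. Its joint distribution is $\prod_i\theta_i(x)$.*

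A table given $U$ is also a table given any larger set not containing $X_i$. A weighted average of tables given $U$ is again a table given $U$. We write $\theta_{ijs}$ for the entry of $\theta_i$ at parent configuration $j$ and state $s$, and call $(\theta_{ijs})_s$ a *row*.

**Definition 2 ($\mathcal L_k^\pi$ and $S^*$)** *Let $\pi$ be a strict partial ordering of $X$, and let $\mathcal U_i$ be the collection of sets of at most $k$ predecessors of $X_i$. The class $\mathcal L_k^\pi$ consists of the graphs with $(Pa_0,\dots,Pa_N)\in\mathcal U_0\times\dots\times\mathcal U_N$. The graph $S^*$ has parent sets $Pa_i^*=\bigcup_{U\in\mathcal U_i}U$.*

All of these graphs, including $S^*$, are acyclic because their arcs follow $\pi$. Every probability below is conditional on $S\in\mathcal L_k^\pi$. The assumptions are those of Dash and Cooper.

**Assumption 1 (Multinomial variables)** *Every variable has at most $R$ states.*

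**Assumption 2 (Complete data)** *Given $\langle S,\theta\rangle$, the records $D=(D_1,\dots,D_{N_D})$ and the new case are independent draws from the network. The records are fully observed.*

**Assumption 3 (Modular Dirichlet priors)** *Given a structure with $Pa_i=U$, row $j$ of $\theta_i$ is Dirichlet with positive hyperparameters $\alpha^U_{ijs}$, which depend on the structure only through $U$.*

**Assumption 4 (Parameter independence)** *Given the structure, all rows of all tables are mutually independent.*

**Assumption 5 (Structure modularity)** *$P(S)\propto\prod_i p_i(Pa_i)$ for nonnegative functions $p_i$.*

Let $N^U_{ijs}$ count the records with $U=j$ and $X_i=s$. Omitting the index $s$ denotes summation over it. The *standard table* for $X_i$ given $U$ is

$$
\tilde\theta_{iU}(x\mid D)=\frac{\alpha^U_{ijs}+N^U_{ijs}}{\alpha^U_{ij}+N^U_{ij}},\qquad (j,s)=(x_U,x_i),
\tag{1}
$$

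and the *weight* of $U$ is

$$
f_{iU}(D)=p_i(U)\prod_{l=1}^{N_D}\tilde\theta_{iU}(D_l\mid D_1,\dots,D_{l-1}).
\tag{2}
$$

This is the usual local score, written in the sequential manner of Dawid (1984). Indeed, the numerators belonging to cell $(j,s)$ multiply to $\Gamma(\alpha^U_{ijs}+N^U_{ijs})/\Gamma(\alpha^U_{ijs})$, and the denominators belonging to row $j$ multiply to $\Gamma(\alpha^U_{ij}+N^U_{ij})/\Gamma(\alpha^U_{ij})$. So $f_{iU}(D)$ is the function $f(X_i,U\mid D)$ in Equation 16 of Dash and Cooper. We will not need the Gamma form.

### 2.2 Averaging One Structure at a Time

The proof of Dash and Cooper starts from

$$
P(X=x\mid D)=\frac1{P(D)}\sum_{S}P(X=x\mid S,D)\,P(D\mid S)\,P(S)
$$

and combines three factorizations:

1. For each $S$, the prediction $P(X=x\mid S,D)$ is a product over nodes. This is an integral against the posterior distribution of the parameters.
2. For each $S$, the marginal likelihood $P(D\mid S)$ is a product over nodes. This is an integral against their prior distribution.
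3. The resulting sum of products is a product of sums.

The first two are taken from Cooper and Herskovits (1992) and Heckerman, Geiger, and Chickering (1995). The third is proved by a recursion over the nodes, for which one may substitute the shorter argument of Friedman and Koller. Finally, the factors must be normalized to obtain tables.

## 3. Model Averaging for Prediction

In this section we prove the theorem without conditioning on a structure. We use two elementary facts: the expectation of a product of independent bounded random variables is the product of their expectations, and a Dirichlet vector with parameters $(a_s)$ has means $a_s/\sum_t a_t$.

**Theorem 1 (Dash and Cooper, 2004)** *Under Assumptions 1–5, the model average $P(X=x\mid D)$ is the joint distribution of the Bayesian network $\langle S^*,\theta^*\rangle$, where*

$$
\theta_i^*(x)=\frac{\sum_{U\in\mathcal U_i}f_{iU}(D)\,\tilde\theta_{iU}(x\mid D)}{\sum_{U\in\mathcal U_i}f_{iU}(D)}.
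\tag{3}
$$

**Proof:** The pairs $(Pa_i,\theta_i)$ range over a product space, and their prior density is proportional to $\prod_i p_i(Pa_i)P(\theta_i\mid Pa_i)$, so they are independent. Let $E$ denote prior expectation and put $L_i=\prod_l\theta_i(D_l)$. Then

$$
P(X=x\mid D)=\frac{P(D,X=x)}{P(D)}
=\frac{E\left[\prod_i L_i\,\theta_i(x)\right]}{E\left[\prod_i L_i\right]}
=\prod_{i=0}^N\frac{E[L_i\,\theta_i(x)]}{E[L_i]}.
\tag{4}
$$

Whatever $Pa_i$ may be, $\theta_i$ is a table for $X_i$ given $Pa_i^*$. The $i$-th factor is a weighted average of such tables, so it is one as well. Thus Equation 4 is a Bayesian network on $S^*$.

To evaluate the factor, scale $p_i$ to sum to one, which changes neither the prior nor Equation 3. Let $E_U$ denote prior expectation given $Pa_i=U$. Under this condition the density of $\theta_i$ is proportional to $\prod_{j,s}\theta_{ijs}^{\alpha^U_{ijs}-1}$, and $L_i=\prod_{j,s}\theta_{ijs}^{N^U_{ijs}}$. Weighting by $L_i$ therefore adds the counts to the hyperparameters, and the Dirichlet mean gives

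$$
E_U[L_i\,\theta_i(x)]=E_U[L_i]\cdot\tilde\theta_{iU}(x\mid D).
\tag{5}
$$

This holds for every $D$ and $x$. Starting from the empty database and applying it to each record in turn, we obtain

$$
p_i(U)\,E_U[L_i]=f_{iU}(D).
\tag{6}
$$

Since $E=\sum_U p_i(U)E_U$, Equations 5 and 6 turn the $i$-th factor of Equation 4 into Equation 3. $\square$

Once $\theta^*$ is stored, a complete case costs $N+1$ table look-ups, and any other query about the new case is ordinary inference in $\langle S^*,\theta^*\rangle$.

Dash and Cooper multiply the numerator of Equation 3 by a constant $c^{1/N}$, which they interpret as a normalizer. Equation 3 gives its value, and shows that it must be allowed to vary with the node. For example, take two binary variables with $X_0$ preceding $X_1$, $k=1$, uniform $p_i$, all hyperparameters equal to one, and $D=((0,0),(1,0))$. The two denominators are $1/6$ and $7/24$.

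The tables of $S^*$ may be too large to store, but a single prediction does not require them. We count arithmetic operations and stored numbers at unit cost, and take each hyperparameter and each $p_i(U)$ to be available in constant time. The ordering is given by lists of predecessors. Let $\mu=\sum_i|\mathcal U_i|$ be the total number of candidate parent sets.

**Theorem 2** *For $k,N_D\ge1$, the probability $P(X=x\mid D)$ can be calculated in $O(\mu\cdot k\cdot N_D\cdot R)$ time and $O(k+N_D)$ working space. If $k\le N/2$ then $\mu\le(N+1)\binom Nk$, so the time is $O\big(\binom Nk\cdot N\cdot k\cdot N_D\cdot R\big)$.*

**Proof:** Fix $i$ and $U$. By Equation 6, the weight $f_{iU}(D)$ does not depend on the order of the records, so we may sort them by $U$, breaking ties by $X_i$. A radix sort of pointers, scanning the list once for each state of each of these variables, takes $O(k\cdot N_D\cdot R)$ time and $O(N_D)$ space. The two counts in each factor of Equation 2 are then lengths of runs of consecutive records. Hence one scan with two counters yields $f_{iU}(D)$, at a cost of $O(k+R)$ per record, and another scan yields $\tilde\theta_{iU}(x\mid D)$. Now run through the $\mu$ pairs $(i,U)$, retaining only the current pair, the two sums in Equation 3 and the running product.

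List the nodes in an order compatible with $\pi$. The node in position $m\in\{0,\dots,N\}$ has at most $m$ predecessors, so

$$
\mu\le\sum_{t=0}^k\sum_{m=0}^N\binom mt=\sum_{t=0}^k\binom{N+1}{t+1}\le(k+1)\binom{N+1}{k+1}=(N+1)\binom Nk .
$$

The second inequality holds because the summands are nondecreasing when $k\le N/2$. $\square$

This gives the bounds in Theorem 2 of Dash and Cooper. Their procedure also visits all $\mu$ parent sets, and they use $\binom Nk\cdot N$ for this count. For $k>N/2$ the bound must be read with $\mu$ in its place: a total ordering with $k=N$ has $\mu=2^{N+1}-1$.

### 3.1 Model Averaging over Naïve Structures

Let $X_0$ be a class variable $C$ that precedes all the features, let the features be mutually incomparable, and let $k=1$. Then $\mathcal U_0=\{\emptyset\}$ and $\mathcal U_i=\{\emptyset,\{C\}\}$ for $i\ge1$. The class $\mathcal L_k^\pi$ contains one naïve structure for each of the $2^N$ feature sets.

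**Corollary 1** *The average over all $2^N$ naïve structures is a single naïve network on all the features. It can be built in $O(N\cdot(N_D+R^2))$ time, which is linear in the size of the database for fixed $R$.*

**Proof:** Here $S^*$ is the full naïve structure, so the first claim is Theorem 1. For each of the $2N+1$ pairs $(i,U)$, keep the at most $R^2$ numbers $\alpha^U_{ijs}+N^U_{ijs}$ and their row totals in an array. Each record updates the array and the product in Equation 2 in constant time. Each table in Equation 3 then has at most $R^2$ entries, and each entry is an average of at most two numbers. $\square$

## 4. Discussion

The shortest earlier proof known to us is the one in Section 2.2, with the argument of Friedman and Koller used for its third step. Equation 4 replaces all three of its factorizations. Its factors are tables by construction, so the normalization step disappears as well. The distributive law is still present, as the discrete part of the product rule for expectations. However, that rule is needed even when the structure is known. The first paragraph of our proof would be no shorter for one fixed graph than it is for the whole class $\mathcal L_k^\pi$.

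One could also assemble a proof from the formula of Friedman and Koller (2000, Equation 6) for $P(D)$ and the ratio used by Eaton and Murphy. That route is nearer to ours, and the saving over it is smaller. It still factors twice, first integrating out the parameters of each structure and then summing over structures, and it must then verify that the quotients of summed scores are conditional distributions.

The first paragraph of the proof uses neither Dirichlet priors, nor independence between the rows of a table, nor the bound $k$. Equation 4 therefore gives a single network for any independent random tables that fit a common acyclic graph, provided that $P(D)>0$. For instance, a node may be uncertain between decision-tree, noisy-or and logistic forms, although the local expectations may then lack a closed form.

The proof also shows where the remaining assumptions enter. Without an ordering, acyclicity couples the parent sets, and the tables need not be independent. With missing values, the likelihood need not be a product with one factor per node. Our argument does not cover either case.
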